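# The Price of Discovering the Expert: Regret Bounds with Unknown Relevant Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A clinic assigns one of $K$ experts to each of $N$ patients, drawn independently from an arbitrary unknown distribution. Each patient has $D$ contexts, and each expert's accuracy depends on its own unknown set of $s$ of them. We determine how much regret is caused by not knowing these sets. For discrete contexts, where $s$ contexts jointly take $m$ values, the minimax regret is of order $\sqrt{KmN}+Km^{1/4}\sqrt N$. For continuous contexts and $\alpha$-Hölder accuracies, with $\alpha\le1$ and $s\le2\alpha$, it is of order**

$$N\left[(K/N)^{\frac{\alpha}{2\alpha+s}}+(K^2/N)^{\frac{2\alpha}{4\alpha+s}}\right].$$

**Both expressions are capped at $N$ and hold up to powers of $\log N+s\log D$, with $s$ and $\alpha$ known. The upper bounds hold for every $D$, and the lower bounds for $D\ge sN$. In each case the first term is the regret with known relevant contexts. The second is the price of discovering them, which is a hypothesis testing rate at sample size $N/K^2$. For one relevant context and Lipschitz accuracies, discovery is free, up to logarithms, until $K$ reaches $N^{1/7}$, and it forces linear regret at $K=\sqrt N$. Our algorithm runs in polynomial time for fixed $s$.**

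***Index Terms*—Expert selection, relevance learning, contextual bandits, minimax regret, nonparametric testing.**

## I. Introduction

A patient record contains many contexts, while the performance of a particular expert may depend on very few. One radiologist's accuracy may vary with breast density, and another's with age. Tekin, Atan and van der Schaar [1] proposed to learn such specializations online. They observed that the task would be simple if the relevant contexts were given, and they designed an algorithm, LEX, whose regret exponent does not depend on the number of contexts.

This leaves a basic question: *can a clinic learn as fast as if it had been told which contexts matter for each expert, and if not, what does it lose?*

In supervised learning, choosing one context out of $D$ adds only $\log D$ to the complexity of the model. Expert selection is different, because knowing the relevant context also tells the clinic *which patients to experiment on*. Suppose that an expert excels only on some variants of a rare finding. A clinic that knows the finding can try the expert on precisely those patients. A clinic that does not know it wastes most of its trials. However, it only has to waste them until it detects that the finding matters, and detection takes fewer observations than estimation.

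We show that the balance between these two effects determines the minimax regret. Our contributions are:

(i) an algorithm, *Screen and Audit the eXperts* (SAX), that attains the rates in the abstract for i.i.d. patients, with no assumption on the dependence between contexts or on their densities (Theorem 1);

(ii) matching lower bounds when $D\ge sN$, for any number of discrete relevant contexts and for continuous contexts with $s\le2\alpha$ (Theorem 2);

(iii) in these settings, the threshold on the number of experts beyond which discovery dominates the regret (Corollary 1).

The condition $s\le2\alpha$ covers one relevant context with $\alpha\in[1/2,1]$, and two relevant contexts with $\alpha=1$. The lower bound holds without this condition. We do not prove a matching upper bound for continuous contexts with $s>2\alpha$.

Section II reviews earlier work, and Section III sets up the model. Section IV presents SAX and the upper and lower bounds. Section V discusses their scope, Section VI illustrates the rates, and Section VII concludes. The lemmas are proved in the Appendix.

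## II. Related Work

### A. Learning relevant contexts

LEX [1] competes with a benchmark built from marginal accuracies, under an assumption that relates these to joint accuracies. We use the model of RELEAF [2], in which each action has its own relevant contexts, and compete with the best expert for each patient. Turgay, Bulucu and Tekin [3] extend this model to continuous actions. These works concentrate on the exponent of $N$, and their bounds grow polynomially with $D$.

Other high-dimensional nonparametric bandit models include variable selection for a single reward function [4], sparse combinations of candidate features [5], and sparse additive rewards [6]. The exponent of $N$ when the relevant contexts are known is classical [7], [8].

For our model, the best earlier bounds that we know with logarithmic dependence on $D$ come from general algorithms. For discrete contexts, EXP4 [9] and SquareCB [10] give regret $\tilde O(K\sqrt{mN})$. For Hölder accuracies, EXP4 over discretized accuracy tables gives $\tilde O(N(K^2/N)^{\alpha/(2\alpha+s)})$. Here $\tilde O$ hides logarithmic factors. We show that neither these rates nor the rates with known relevant contexts are the answer in general. Table I gives a comparison.

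| Method | Relevant contexts | Regret, up to logarithms | Dependence on $D$ |
|---|---|---|---|
| LEX [1] (marginal benchmark) | unknown | $\mathrm{poly}(K)\,N^{0.781}$ | polynomial |
| RELEAF [2] | unknown | $\mathrm{poly}(K)\,N^{0.829}$ | polynomial |
| EXP4 [9] | unknown | $K^{2/3}N^{2/3}$ | logarithmic |
| Upper confidence bounds on bins | known | $K^{1/3}N^{2/3}$ | none |
| This work (tight for $D\ge N\ge K^2$) | unknown | $K^{1/3}N^{2/3}+K^{4/5}N^{3/5}$ | polylogarithmic |

TABLE I. One relevant context per expert and Lipschitz accuracies.

### B. Testing and sampling

The exponent $2\alpha/(4\alpha+s)$ is Ingster's testing exponent [11]. Our lower bound uses his second-moment method, in a discrete form close to that of Paninski [12]. Quadratic statistics have been used for variable selection [13], for model selection in linear bandits [14], and, after local binning, for conditional independence testing [15].

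A quadratic test alone does not give our upper bound. Discretizing to accuracy $\varepsilon$ creates harmless errors of size $\varepsilon$ on all patients. We must detect somewhat larger errors on only a $1/K$ fraction of them. This is a tolerant testing problem, and tolerance can erase the advantage of testing over estimation [16]. SAX uses a quadratic test to show that any large errors are concentrated on known small blocks of patients, and then searches those blocks actively. The random rates in this search follow the idea of precision sampling [17]. The removal of candidates is a form of halving [18], and the outer loop is successive elimination, as in [8].

## III. Problem Formulation

### A. Patients, experts and regret

There are $K\ge2$ experts. Patients $t=1,\dots,N$ arrive with context vectors $x(t)=(x^1(t),\dots,x^D(t))$, drawn independently from an unknown distribution $H$. The clinic sees $x(t)$, selects an expert $f_t$, and observes whether that expert's diagnosis is correct. Given the past, $x(t)$ and $f_t$, this outcome $Y_t$ is Bernoulli with mean $\pi_{f_t}(x(t))$.

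Expert $f$ has a known cost $c_f\in[0,1]$ and expected reward $\mu_f=\pi_f-c_f$. The regret is

$$R(N):=\mathrm E\sum_{t=1}^N\Big(\max_f\mu_f(x(t))-\mu_{f_t}(x(t))\Big).$$

### B. Relevant contexts

Each $\pi_f$ depends only on an unknown set of $s$ coordinates, which may differ between experts. We consider two classes.

- *Discrete contexts.* Each coordinate takes $b\ge2$ values, and we set $m=b^s$. The dependence on the relevant coordinates is arbitrary.
- *Hölder contexts.* Each coordinate lies in $[0,1]$. As a function $g_f$ of its relevant coordinates, the accuracy satisfies $|g_f(z)-g_f(z')|\le\|z-z'\|_\infty^\alpha$, where $0<\alpha\le1$.

The clinic knows $N$ and the parameters of the class. The minimax regret $R^*$ is the infimum over algorithms of the supremum of $R(N)$ over distributions, costs and accuracies in the class.

One condition lets us treat both classes. A *view* is a known measurable real function $z_j(x)$, together with a partition of the real line into $m$ intervals. The preimages of these intervals are the *cells* of the view. We are given $M$ views.

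*Definition 1:* **Relevance Property.** The problem has the relevance property with parameters $(m,\varepsilon)$ if each expert $f$ has a *true view* $j_f$ such that $\pi_f=g_f\circ z_{j_f}$ and

$$\sum_{i=1}^k|g_f(v_i)-g_f(v_{i-1})|^2\le\varepsilon^2 \tag{1}$$

for all values $v_0\le\dots\le v_k$ that $z_{j_f}$ takes within one cell.

In particular, $\pi_f$ varies by at most $\varepsilon$ on each cell of its true view. The property holds with $M\le D^s$ in the following cases.

- For discrete contexts, let $z_j$ number the joint values of a set of $s$ coordinates, with one cell per value. Then (1) holds for every $\varepsilon\ge0$.
- For $s=1$ and $\alpha\ge1/2$, let $z_j=x^j$ and divide $[0,1]$ into $m$ equal intervals. Since $2\alpha\ge1$, the sum in (1) is at most $m^{-2\alpha}$.
- For $s=2$ and $\alpha=1$, use the Hilbert curve. This is a continuous surjection $h:[0,1]\to[0,1]^2$ with $\|h(v)-h(v')\|_2^2\le6|v-v'|$ [19]. Let $z_j$ be the smallest preimage of a pair of coordinates. With $m$ equal intervals, the sum in (1) is at most $6/m$.

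Thus $m=\lceil(3/\varepsilon)^{s/\alpha}\rceil$ suffices whenever $s\le2\alpha$.

### C. Diagnosis with known relevant contexts

If the relevant sets are given, the clinic can keep an upper confidence bound [20] for each of the $Km$ pairs of an expert and a cell of its true view. Summing confidence widths gives regret $\tilde O(N\varepsilon+\sqrt{KmN})$. This is $\tilde O(\sqrt{KmN})$ for discrete contexts and $\tilde O(N(K/N)^{\alpha/(2\alpha+s)})$ for Hölder contexts. Lemma 5 below shows that these rates, capped at $N$, are optimal up to logarithms.

## IV. Discovering the Relevant Contexts

### A. The SAX algorithm

Assume that $1/N\le\varepsilon\le1$ and $K,m\le N$. Set

$$L:=\lceil C_0\log(NM)\rceil,\qquad \tau:=L^5(K\sqrt m+m),$$

where $C_0$ is a large absolute constant. We append an independent uniform number to every context and use it to break ties in each $z_j$. We continue to write $x$ and $H$ for the augmented context and its law.

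**Phases.** SAX maintains a nonempty set $\mathcal A(x)$ of candidate experts for each context. Initially it contains all experts. Whenever the rules below make no assignment, the patient receives an arbitrary member of $\mathcal A(x)$. This also applies after the last phase. The algorithm stops when $N$ patients have arrived.

There is a phase $\ell=0,1,\dots$ for each $u=u_\ell:=2^{-\ell}\ge\varepsilon$. It uses the parameters

$$n:=\lceil N\varepsilon/u\rceil,\qquad \nu:=\lceil L^3/u^2\rceil.$$

A *batch* consists of $n$ new patients.

A context may become *frozen*, after which its set $\mathcal A(x)$ never changes. Within a phase, $\mathcal B(x)$ denotes the experts that still need an estimate at $x$. It starts as $\mathcal A(x)$ for unfrozen contexts and is empty for frozen ones.

A phase has $\lfloor\log_2K\rfloor+1$ *stages*. Each stage either freezes $x$ or removes at least half of $\mathcal B(x)$. At the end of the phase, every unfrozen $x$ therefore has an estimate $\hat\pi_f(x)$ for each $f\in\mathcal A(x)$. With $\hat\mu_f=\hat\pi_f-c_f$, SAX sets

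$$\mathcal A(x)\leftarrow\Big\{f\in\mathcal A(x):\hat\mu_f(x)\ge\max_{g\in\mathcal A(x)}\hat\mu_g(x)-14u\Big\}. \tag{2}$$

**Stages.** The sets $\mathcal B(x)$ are fixed during a stage. In the first batch, each patient with $\mathcal B(x)\neq\emptyset$ receives a uniformly random member of $\mathcal B(x)$.

The rest of the stage is carried out for all experts in parallel, on shared batches. We describe it for one expert $f$ and omit $f$ from the notation.

For each view $j$, define $q_j$ on a cell as the mean outcome of $f$ in that cell during the first batch, provided that there are at least $L/u^2$ such outcomes. On the other cells, $q_j$ is undefined. Initialize $\mathcal V$ to the set of all views, and perform $L$ *rounds* of the following steps.

*Step 1: Restrict.* For $j\in\mathcal V$, let $\Omega_j$ be the set of $x$ such that $f\in\mathcal B(x)$, the value $q_j(x)$ is defined, and each of the sets

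$$\{i\in\mathcal V:q_i(x)\le q_j(x)\},\qquad\{i\in\mathcal V:q_i(x)\ge q_j(x)\}$$

has at least $|\mathcal V|/8$ elements. Views with $q_i(x)$ undefined belong to neither set.

*Step 2: Form blocks (one batch).* For each $j\in\mathcal V$, intersect each cell of $j$ with $\Omega_j$. Call the intersection *thin* if it contains fewer than $\nu$ patients of the batch.

Otherwise, sort these patients by $z_j$ and cut the intersection after every $\nu$th patient, omitting the last cut. The resulting subsets of the context space are the *blocks* of $j$. Each contains between $\nu$ and $2\nu-1$ patients of the batch. Let $\Omega'_j$ be the union of the blocks.

*Step 3: Screen ($L$ batches).* Each patient draws an expert uniformly from all $K$, and receives that expert if it belongs to $\mathcal B(x)$. In each batch, compute the following statistic for every $j\in\mathcal V$ and every view $i$.

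Let $I$ be the set of patients of the batch in $\Omega'_j$. For $a\in I$, put $W_a=KY_a$ if $a$ drew $f$, and $W_a=0$ otherwise. Let $P$ be the orthogonal projection on $\mathbb R^I$ that subtracts the mean within each block of $j$.

For each cell of $i$ and each $k\ge0$, take the $2^k$ patients of $I$ in that cell with the smallest values of $q_j$, and also the $2^k$ with the largest values, whenever that many exist. Break ties by arrival time. Let $\mathcal G$ be the list of all these sets, and define

$$\Gamma:=P\Big(\sum_{G\in\mathcal G}\frac{\mathbf 1_G\mathbf 1_G^{\top}}{|G|}\Big)P,\qquad T:=\sum_{a\ne a'}\Gamma_{aa'}W_aW_{a'}. \tag{3}$$

View $j$ is *rejected* if, for some $i$, we have $T>\tau$ in more than half of the $L$ batches.

*Step 4: Audit (one batch).* Draw $j$ uniformly from $\mathcal V$. If it was rejected, expert $f$ takes no part in this step. Otherwise, give each block $F$ of $j$ the rate

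$$\theta_F:=\min\{1,1/(KU_F)\},$$

where the $U_F$ are uniform on $(0,1)$ and independent across blocks and experts.

Let $\theta_f(x)$ be the rate of the block containing $x$, or zero if there is none. If $\sum_f\theta_f(x)\le L$, the patient is assigned to expert $f$ with probability $\theta_f(x)/L$. Only outcomes obtained by this rule are used in the audit.

For each block $F$, let $v$ be the value of $q_j$ on it. Run the following procedure separately for every $F$ and every sign $\sigma\in\{-1,1\}$. All views in $\mathcal V$ start with score zero. Process the outcomes $(x,Y)$ of $f$ in $F$ in their order of arrival.

- Find the views $i\in\mathcal V$ with score at most $L/u$ for which $q_i(x)$ is defined and $\sigma(q_i(x)-v)\le0$.
- If there are fewer than $\lceil|\mathcal V|/16\rceil$, raise an *alarm* and end this procedure.
- Otherwise, add $\sigma(Y-v)-3u$ to the scores of the first $\lceil|\mathcal V|/16\rceil$ of them.

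A view whose score exceeds $L/u$ in any of these procedures is *refuted*.

*Step 5: Update.* Remove all rejected and refuted views from $\mathcal V$. If the drawn view $j$ was not rejected and no alarm was raised, *certify* it. This means setting $\hat\pi_f=q_j$ at those points of $\Omega'_j$ that have no estimate yet in this phase, and *marking* all points of $\Omega_j\setminus\Omega'_j$.

After the $L$ rounds, remove from $\mathcal B(x)$ the experts that have received estimates at $x$. Freeze $x$ if it was marked for any expert, or if more than half of $\mathcal B(x)$ remains. If some set $\mathcal V$ ever becomes empty, SAX makes arbitrary assignments from then on.

All these sets can be evaluated at a new context from the stored estimates and cut points. SAX therefore uses a number of arithmetic operations and view evaluations that is polynomial in $N$ and $M$.

### B. Analysis of the regret of SAX

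Call a probability *negligible* if it is at most $(NML)^{O(1)}e^{-\Omega(L)}$, with absolute implied constants. We take $C_0$ large enough that the negligible probabilities below sum to at most $1/N$ over the whole execution. Lemmas 1–3 assume the relevance property. They hold except with negligible probability, given that their conclusions held at earlier steps.

*Lemma 1:* **Estimates and blocks.**

(i) For the true view $j$, we have $|q_j-\pi_f|\le2u$ wherever $q_j$ is defined.

(ii) For every view $j$,

$$\int_{\{f\in\mathcal B(x),\ q_j(x)\text{ undefined}\}}\frac{dH(x)}{|\mathcal B(x)|}\le\frac{2mL}{nu^2}.$$

(iii) Every block has probability between $\nu/(2n)$ and $4\nu/n$. Every thin set has probability at most $2\nu/n$.

*Proof:* See Appendix A-A. ■

For a view $j$, let $\rho=\pi_f-q_j$, and let $\rho_F=\mathrm E[\rho(x)\mid x\in F]$ for each of its blocks. We measure the error of $j$ on individual patients and on blocks by

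$$\mathrm{Err}_j:=\int_{\Omega'_j}(|\rho|-7u)_+\,dH,\qquad \mathrm{Blk}_j:=\sum_FH(F)(|\rho_F|-4u)_+.$$

The next lemma shows that a view passing the screen cannot conceal its large errors inside its blocks.

*Lemma 2:* **Screening.** The true view is not rejected. Every $j\in\mathcal V$ that is not rejected satisfies

$$\mathrm{Err}_j\le80\,\mathrm{Blk}_j+\frac{4\tau}{nu}.$$

*Proof:* See Appendix A-B. ■

An audit examines the blocks of only one view. If it fails, however, it removes a constant fraction of all remaining views.

*Lemma 3:* **Auditing.** The true view is not refuted. If an alarm is raised, at least $|\mathcal V|/16$ views are refuted. If view $j$ is audited without an alarm, then $\mathrm{Blk}_j\le\tau/(nu)$.

*Proof:* See Appendix A-C. ■

For a context that is unfrozen at the end of phase $\ell$, define

$$\xi_\ell(x):=\sum_{f\in\mathcal A(x)}\big(|\hat\pi_f(x)-\pi_f(x)|-7u_\ell\big)_+,$$

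using the set $\mathcal A(x)$ before the update (2). Put $\xi_\ell(x)=0$ for other contexts. Let $Z_\ell$ be the set of contexts that become frozen in phase $\ell$.

*Lemma 4:* **Errors and frozen contexts in a phase.** With expectations restricted to the event that the conclusions of Lemmas 1–3 hold,

$$\mathrm E\left[\int\xi_\ell\,dH+u_\ell H(Z_\ell)\right]=O\!\left(\frac{L^7(Km+K^2\sqrt m)}{N\varepsilon}\right).$$

*Proof:* See Appendix A-D. ■

*Theorem 1:* **Regret of SAX.** Suppose that patients are i.i.d. and that the relevance property holds for $M$ views with parameters $(m,\varepsilon)$, where $1/N\le\varepsilon\le1$. Then

$$R(N)=O\!\left(\log^8(2NM)\left[N\varepsilon+\frac{Km+K^2\sqrt m}{\varepsilon}\right]\right).$$

*Proof:* The bound is trivial if $K>N$ or $m>N$. For the analysis, let all phases finish, using additional patients if necessary. The event that one of Lemmas 1–3 fails contributes $O(1)$ regret.

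Consider the update (2) at an unfrozen context $x$. Let $f^\circ$ be the best expert in $\mathcal A(x)$ before the update. If $f^\circ$ is removed, the expert with the largest estimate exceeds it by more than $14u_\ell$ in estimated reward. That expert is retained, and its true reward is at least $\mu_{f^\circ}(x)-\xi_\ell(x)$. Thus the best reward in $\mathcal A(x)$ decreases by at most $\xi_\ell(x)$. Similarly, every retained expert has reward at least $\mu_{f^\circ}(x)-28u_\ell-\xi_\ell(x)$.

By induction, a patient with context $x$ who arrives in phase $\ell$ incurs regret at most

$$56u_\ell+\sum_{k<\ell}\big(\xi_k(x)+56u_k\mathbf 1\{x\in Z_k\}\big). \tag{4}$$

This also holds after the last phase, if we regard that period as a further phase with $u_\ell<\varepsilon$.

There are at most $L$ phases. Each has $O(L^3)$ batches, and $nu_\ell\le2N\varepsilon$. The first term of (4) therefore contributes $O(L^4N\varepsilon)$. A new patient's context is independent of earlier phases. By Lemma 4, the remaining terms contribute $O(L^8(Km+K^2\sqrt m)/\varepsilon)$ over $N$ patients. ■

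### C. Lower bounds and the minimax regret

In the next two lemmas, contexts take values in $\{0,1,\dots,r\}$ with $r\ge1$, and all costs are zero. Each accuracy depends on one context and lies in $[1/2-\Delta,1/2+\Delta]$, where $0<\Delta\le1/4$.

*Lemma 5:* **Regret due to estimation.** If $\Delta^2\le Kr/(32N)$, every algorithm has $R(N)\ge\Delta N/4$ on some such instance, even if it knows the relevant contexts.

*Proof:* See Appendix A-E. ■

*Lemma 6:* **Regret due to discovery.** There is an absolute constant $c>0$ with the following property. If $D\ge N$ and $\Delta^2\le K^2\sqrt r/N$, every algorithm has $R(N)\ge c\Delta N$ on some such instance. The coordinates of the context can be taken independent, with a known distribution.

*Proof:* See Appendix A-F. ■

*Theorem 2:* **Minimax regret.** Let $L_*=\log(2N)+s\log D$.

(i) For discrete contexts, put

$$\Psi=\min\big\{N,\ \sqrt{KmN}+Km^{1/4}\sqrt N\big\}.$$

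Then $R^*=O(L_*^8\Psi)$. If $D\ge sN$, then $R^*=\Omega(\Psi)$.

(ii) For Hölder contexts, put

$$\Psi=N\min\Big\{1,\ (K/N)^{\frac{\alpha}{2\alpha+s}}+(K^2/N)^{\frac{2\alpha}{4\alpha+s}}\Big\}.$$

If $s\le2\alpha$, then $R^*=O(L_*^8\Psi)$. For all $s$ and $\alpha\le1$, if $D\ge sN$, then $R^*=\Omega(\Psi)$.

The constants are absolute in (i) and depend only on $s$ and $\alpha$ in (ii).

*Proof:* The upper bounds are trivial if $\Psi=N$. Otherwise, apply Theorem 1 with $\varepsilon=\Psi/N$ and the views of Section III-B. In both cases,

$$Km+K^2\sqrt m=O(N\varepsilon^2).$$

In (ii), this follows from $m=O(\varepsilon^{-s/\alpha})$, $\varepsilon^{2+s/\alpha}\ge K/N$ and $\varepsilon^{2+s/(2\alpha)}\ge K^2/N$.

For the lower bounds, form $N$ disjoint groups of $s$ coordinates and treat each group as one context. In (i), take $r=m-1\ge m/2$ and use the largest admissible $\Delta$ in each of Lemmas 5 and 6.

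In (ii), let $k=\lfloor(2\Delta)^{-1/\alpha}\rfloor$ and identify $\{0,\dots,r\}$ with the grid $\{0,1/k,\dots,1\}^s$. Any function on this grid with values in $[1/2-\Delta,1/2+\Delta]$ satisfies the Hölder condition. It extends to the cube by taking $\min_v\{g(v)+\|z-v\|_\infty^\alpha\}$ over grid points $v$ and clipping to $[0,1]$.

Since $r=\Omega(\Delta^{-s/\alpha})$, Lemma 5 applies with $\Delta$ a small constant multiple of $\min\{1,(K/N)^{\alpha/(2\alpha+s)}\}$. Lemma 6 applies with $\Delta$ a small constant multiple of $\min\{1,(K^2/N)^{2\alpha/(4\alpha+s)}\}$. The larger of the two bounds is $\Omega(\Psi)$. ■

*Corollary 1:* **When discovery is free.** Let $D\ge sN$, and ignore powers of $L_*$.

(i) For discrete contexts with $N\ge Km+K^2\sqrt m$, not knowing the relevant contexts multiplies the minimax regret by $\max\{1,(K^2/m)^{1/4}\}$.

(ii) For Hölder contexts with $s\le2\alpha$, let $K=N^\kappa$ with $\kappa\in(0,1)$ fixed. The minimax regrets with known and unknown relevant contexts have the same exponent of $N$ if and only if $\kappa\le s/(4\alpha+3s)$.

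*Proof:* Compare Theorem 2 with Section III-C. In (ii), the second term of $\Psi$ is at most the first exactly when $K^{4\alpha+3s}\le N^s$. ■

*Remark 1:* The second term has a simple interpretation. Let each expert specialize in a finding of prevalence about $1/K$ that has $m$ variants. Detecting an effect of size $\Delta$ takes about $\sqrt m/\Delta^2$ patients with the finding, and hence $K\sqrt m/\Delta^2$ untargeted trials. Doing this for all experts takes $K^2\sqrt m/\Delta^2$ patients. Setting this equal to $N$ gives regret $\Delta N=Km^{1/4}\sqrt N$.

## V. Discussion

### A. Identifying the relevant contexts

SAX need not identify a true view. Identification may be impossible when contexts are strongly dependent or effects are weak. The algorithm can certify a wrong view, provided that its errors beyond $7u$ have small total weight. This is why no minimum signal strength is required.

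### B. Confidence in the estimates

Lemma 4 and Markov's inequality give a confidence statement about joint accuracies. The probability that a new patient is unfrozen after phase $\ell$ and has some estimate in error by more than $8u_\ell$ is

$$O\!\left(\frac{L^7(Km+K^2\sqrt m)}{N\varepsilon u_\ell}\right).$$

This probability is over both the patient and the training data.

### C. Several clinics

Experts at other clinics can be included among the $K$ actions, with referral costs $c_f$, if the clinic may request a specific expert. Our upper bound does not cover the protocol of [1] in which the receiving clinic makes that choice itself. It also relies on i.i.d. arrivals.

## VI. Illustrative Results

Table II evaluates the bounds for $s=\alpha=1$ and $K=N^\kappa$, with $D\ge N$ polynomial in $N$. Its entries are exponents of $N$ computed from the formulas above.

| $\kappa$ | Known relevant contexts | Unknown relevant contexts | EXP4 bound |
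|---|---|---|---|
| $0$ (fixed $K$) | 0.667 | 0.667 | 0.667 |
| $1/7$ | 0.714 | 0.714 | 0.762 |
| $1/4$ | 0.750 | 0.800 | 0.833 |
| $1/2$ | 0.833 | 1 | 1 |

TABLE II. Regret exponents as the number of experts grows.

## VII. Conclusion

For i.i.d. patients with many contexts, we determined the price of discovering each expert's relevant contexts, up to logarithmic factors. The result covers any number of discrete relevant contexts, and Hölder contexts with $s\le2\alpha$. The minimax regret per patient is an estimation rate at sample size $N/K$ plus a testing rate at sample size $N/K^2$. It remains open whether the same formula is attainable for continuous contexts with $s>2\alpha$, and how the price changes when $D$ is small.

## Appendix A: Proofs of the Lemmas

Throughout, $L$ is larger than a suitable absolute constant. We repeatedly use $\varepsilon\le u\le1$, $n\le N$ and $\nu\le2L^3/u^2$.

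### A. Proof of Lemma 1

(i) Condition on the contexts and assignments in the first batch. By Hoeffding's inequality, a mean of at least $L/u^2$ outcomes is within $u$ of its expectation, except with probability $2e^{-2L}$. On a cell of the true view, $\pi_f$ varies by at most $u$.

(ii) The number of outcomes of $f$ in a cell is binomial. Its mean is $n$ times the integral of $1/|\mathcal B(x)|$ over the part of the cell where $f\in\mathcal B(x)$. If this mean exceeds $2L/u^2$, a Chernoff bound shows that $q_j$ is defined on the cell, except with negligible probability. Sum over the at most $m$ cells on which $q_j$ is undefined.

(iii) The claim about thin sets follows from the same Chernoff bound. For blocks, fix the intersection of a cell with $\Omega_j$. Order it by $z_j$ and place the rest of the context space after it. Because of the tie-breaking variable, the distribution function of this order maps the batch to independent uniform points.

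A sum of $k$ consecutive spacings of these points has the law of the $k$th uniform order statistic. By binomial Chernoff bounds, it lies in $[k/(2n),2k/n]$ except with probability $2e^{-k/6}$. Take a union bound over starting positions and over $k\ge\nu$. Each block contains $\nu$ consecutive spacings and is contained in at most $2\nu$ of them, which gives the claim. ■

### B. Proof of Lemma 2

**Moments of the statistic.** Fix $j$, $i$ and a batch, and condition on its contexts. Write $\pi=(\pi_f(x_a))_{a\in I}$ and

$$\mathcal E:=\pi^\top\Gamma\pi=\sum_{G\in\mathcal G}\frac{(\mathbf 1_G^\top P\pi)^2}{|G|}.$$

For each size $2^k$ and each of the two orderings, the corresponding sets in $\mathcal G$ are disjoint and number at most $m$. The middle matrix in (3) is therefore a sum of at most $L$ orthogonal projections, each of rank at most $m$. Hence

$$0\preceq\Gamma\preceq LP,\qquad\operatorname{tr}\Gamma\le Lm,\qquad\|\Gamma\|_{\mathrm F}^2\le L^2m.$$

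The $W_a$ are independent, with means $\pi_a$ and variances at most $K$. Let $\Gamma^\circ$ be $\Gamma$ with its diagonal set to zero. Then $\mathrm ET=\pi^\top\Gamma^\circ\pi\in[\mathcal E-Lm,\mathcal E]$. Also $\|\Gamma^\circ\pi\|^2\le2L\mathcal E+2L^2m$. Splitting $T-\mathrm ET$ into its uncorrelated linear and quadratic parts gives

$$\operatorname{Var}T\le4K\|\Gamma^\circ\pi\|^2+2K^2\|\Gamma\|_{\mathrm F}^2\le8KL\mathcal E+10K^2L^2m.$$

By Chebyshev's inequality and the definition of $\tau$,

$$\mathcal E\le\tau/2\ \Rightarrow\ \Pr(T>\tau)\le0.05,\qquad \mathcal E\ge4\tau\ \Rightarrow\ \Pr(T\le\tau)\le0.05. \tag{A.1}$$

**The true view passes.** Suppose that $j$ is the true view. Let $o_F$ be the oscillation of $\pi_f$ on block $F$, and let $n_F$ be the number of patients of the batch in $F$. The blocks of a cell are consecutive in the order of $z_j$, so (1) gives $\sum_Fo_F^2\le m\varepsilon^2$.

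Since $\|P\pi\|^2\le\sum_Fn_Fo_F^2$, Lemma 1(iii) yields

$$\mathrm E\,\mathcal E\le4L\nu m\varepsilon^2\le8L^4m.$$

By Markov's inequality and (A.1), a batch has $T>\tau$ with probability at most $0.1$. The $L$ batches are independent. A union bound over $i$ shows that rejection has negligible probability.

**A deterministic inequality.** Now let $j$ be arbitrary and let $i$ be the true view. For $a\in I$, write $\rho_a=\rho(x_a)$, and let $\bar\rho_a$ be the average of $\rho$ over the patients of the batch in the same block. Since $q_j$ is constant on blocks,

$$\rho_a=(P\pi)_a+\bar\rho_a.$$

Fix a cell $C$ of $i$, and let $h=\inf_C\pi_f$. For the patients of $I$ in $C$, put $y_a=h-q_j(x_a)-6u$. Then

$$\rho_a-7u\le y_a\le\rho_a-6u.$$

Suppose that $p\ge1$ of the $y_a$ are positive. Choose $k$ with $2^k\le p<2^{k+1}$, and let $G\in\mathcal G$ consist of the $2^k$ patients in $C$ with the smallest $q_j$. These have the largest $y_a$, so they carry at least half of $\sum_{a\in C}(y_a)_+$. Therefore

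$$\begin{aligned}
\sum_{a\in C}(\rho_a-7u)_+&\le2\sum_{a\in G}(\rho_a-6u)\\
&=2\big(\mathbf 1_G^\top P\pi-u|G|\big)+2\sum_{a\in G}(\bar\rho_a-5u)\\
&\le\frac{(\mathbf 1_G^\top P\pi)^2}{2u|G|}+2\sum_{a\in C}(\bar\rho_a-5u)_+.
\end{aligned}$$

The last step uses $v-w\le v^2/(4w)$ for $w>0$. If $p=0$, the left side is zero. Apply the symmetric argument to $-\rho$, using the sets with the largest $q_j$, and sum over cells:

$$\sum_{a\in I}(|\rho_a|-7u)_+\le\frac{\mathcal E}{2u}+2\sum_{a\in I}(|\bar\rho_a|-5u)_+. \tag{A.2}$$

**Views with concealed errors are rejected.** Suppose that $\mathrm{Err}_j>80\,\mathrm{Blk}_j+4\tau/(nu)$. In one batch, each of the following holds with probability at least $0.95$.

- The left side of (A.2) is at least $n\,\mathrm{Err}_j/2$. It is a sum of $n$ independent $[0,1]$ variables, with total mean $n\,\mathrm{Err}_j\ge4\tau$.
- Every block has at least $\nu/4$ patients, and its average of $\rho$ is within $u$ of $\rho_F$. This follows from Lemma 1(iii) and the Chernoff and Hoeffding bounds.
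- We have $\sum_Fn_F(|\rho_F|-4u)_+\le20n\,\mathrm{Blk}_j$, by Markov's inequality.

When all three hold, (A.2) gives

$$\frac{\mathcal E}{2u}\ge\frac{n\,\mathrm{Err}_j}{2}-40n\,\mathrm{Blk}_j\ge\frac{2\tau}{u}.$$

Thus $\mathcal E\ge4\tau$. By (A.1), each batch has $T>\tau$ with probability at least $0.8$. So $j$ is rejected except with negligible probability, and a union bound over $j$ completes the proof. ■

### C. Proof of Lemma 3

**The true view survives.** Whenever its score is increased or decreased, Lemma 1(i) gives $\sigma(\pi_f(x)-v)\le2u$. The choice of views to update is made without using the current outcome. Each increment therefore has conditional mean at most $-u$ and lies in an interval of length one.

By Hoeffding's lemma, $\exp(8u\cdot\text{score})$ is a supermartingale. The score ever exceeds $L/u$ with probability at most $e^{-8L}$. Take a union bound over blocks and signs.

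**An alarm removes many views.** An alarm occurs at some $x\in\Omega_j$. By Step 1, at least $|\mathcal V|/8$ views satisfy $\sigma(q_i(x)-v)\le0$. Fewer than $|\mathcal V|/16$ of them have score at most $L/u$, and the others are refuted.

**Large block errors cause an alarm.** If a procedure ends without an alarm, each increment has been added to exactly $\lceil|\mathcal V|/16\rceil$ scores. No score exceeds $L/u+1$. Hence, summing over the outcomes in its block,

$$\sum\big(\sigma(Y-v)-3u\big)\le16(L/u+1)\le32L/u. \tag{A.3}$$

For fixed $x$, and given the drawn views, the rates $\theta_f(x)\in[0,1]$ are independent across experts. Their sum has mean at most $1+\log K\le L/6$, so it exceeds $L$ with probability at most $2^{-L}$. Up to a negligible probability, we may therefore analyze expert $f$ as if each patient in $F$ were sampled independently with probability $\theta_F/L$.

Put $e_F=(|\rho_F|-4u)_+$. Suppose that some block has

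$$e_F>0\qquad\text{and}\qquad\theta_F\ge\frac{u}{e_F+u}. \tag{A.4}$$

Its number $k$ of outcomes is binomial with mean at least $\nu\theta_F/(2L)$. Thus, except with negligible probability,

$$k\ge\frac{L^2}{4u(e_F+u)}.$$

For $\sigma=\operatorname{sign}\rho_F$, the summands in (A.3) are independent with mean $e_F+u$. By Hoeffding's inequality, their sum is at least $k(e_F+u)/2\ge L^2/(8u)$, except with probability $e^{-L^2/8}$. This contradicts (A.3), so an alarm is raised.

A block with $e_F>0$ satisfies (A.4) with probability at least $\min\{1,e_F/(Ku)\}$, independently of other blocks. If $\sum_Fe_F\ge KuL$, the probability that no block satisfies it is at most $e^{-L}$. Except with negligible probability, an audit without an alarm therefore implies

$$\mathrm{Blk}_j\le\frac{4\nu}{n}KuL\le\frac{8KL^4}{nu}\le\frac{\tau}{nu}.\qquad\blacksquare$$

### D. Proof of Lemma 4

By Lemmas 2 and 3, a certified view has $\mathrm{Err}_j\le84\tau/(nu)$. A phase has at most $L^2$ rounds, each with at most one certification per expert. Hence

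$$\int\xi_\ell\,dH\le\frac{84KL^2\tau}{nu}. \tag{A.5}$$

We next bound the probability of being frozen in one stage. By Lemma 1(iii), the marked contexts have probability at most

$$KL\cdot m\cdot\frac{2\nu}{n}\le\frac{4KmL^4}{nu^2}.$$

Call a pair $(x,f)$ with $f\in\mathcal B(x)$ *uncovered* in a round if $q_j(x)$ is undefined for more than half of the views in $\mathcal V$. Let $\mathcal U(x)$ be the set of experts that are uncovered at $x$ in at least one round of the stage. Average Lemma 1(ii) over $\mathcal V$, and sum over rounds and experts. This gives

$$\int_{\{\mathcal B(x)\ne\emptyset\}}\frac{|\mathcal U(x)|}{|\mathcal B(x)|}\,dH(x)\le\frac{4KmL^2}{nu^2}. \tag{A.6}$$

Fix $(x,f)$ with $f\in\mathcal B(x)$. Call a round *successful* if at least one of the following occurs:

- the pair is uncovered;
- at least a $1/16$ fraction of $\mathcal V$ is removed;
- a view $j$ with $x\in\Omega_j$ is certified.

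Each round is successful with conditional probability at least $1/8$. To see this, suppose that the pair is not uncovered. Sort the defined values $q_j(x)$ and discard the lowest and highest $\lceil|\mathcal V|/8\rceil-1$. At least $|\mathcal V|/4$ views remain, and each has $x\in\Omega_j$. If at least $|\mathcal V|/8$ views are rejected, the round is successful. Otherwise, with probability at least $1/8$, Step 4 draws an unrejected view with $x\in\Omega_j$. Either it is certified, or an alarm removes at least $|\mathcal V|/16$ views.

Except with probability $e^{-L/64}$, at least $L/16$ rounds are successful. Since the true view remains in $\mathcal V$, the second kind of success occurs at most $16\log M<L/16$ times. Thus, except with negligible probability, either $x$ is marked or every expert in $\mathcal B(x)\setminus\mathcal U(x)$ receives an estimate at $x$.

In the latter case, an unmarked $x$ is frozen only if $|\mathcal U(x)|>|\mathcal B(x)|/2$. Integrate over $x$, apply Markov's inequality to (A.6), and sum over the stages. We obtain

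$$\mathrm E\,H(Z_\ell)=O\!\left(\frac{KmL^5}{nu^2}+\frac1N\right).$$

Together with (A.5) and $nu\ge N\varepsilon$, this proves the lemma. ■

### E. Proof of Lemma 5

We apply the argument of [9] at each context value. Let the first context be uniform on $\{1,\dots,r\}$. At each value, an independently and uniformly chosen expert has accuracy $1/2+\Delta$. The others have accuracy $1/2$.

Fix a value and the choices at all other values. Compare with the instance in which no expert is special at the fixed value. We have $\mathrm{KL}(1/2\,\|\,1/2+\Delta)\le4\Delta^2$, and the value occurs $N/r$ times in expectation. The divergence between the laws of the history, averaged over the special expert, is therefore at most $4\Delta^2N/(rK)$.

By Pinsker's inequality, a patient with this value receives the special expert with probability at most

$$\frac1K+\sqrt{\frac{2\Delta^2N}{rK}}\le\frac34.$$

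The average regret is at least $\Delta N/4$. ■

### F. Proof of Lemma 6

Let $p_0$ be a small absolute constant, and put $p=p_0/K$. If $pN<16$, Lemma 5 applies with $\min\{\Delta,\sqrt{p_0/512}\}$ in place of $\Delta$ and gives the claim. Assume therefore that $pN\ge16$, and set $n_0=\lfloor pN/16\rfloor\ge pN/32$.

**The instance.** The coordinates of a context are independent. Each is zero with probability $1-p$ and is otherwise uniform on $\{1,\dots,r\}$.

Expert 1 has accuracy $1/2+\Delta/2$. For each $f\ge2$, independently choose a uniform coordinate $d_f$ and uniform signs $\sigma_f(1),\dots,\sigma_f(r)$. Put $\sigma_f(0)=0$ and

$$\pi_f(x)=\tfrac12+\Delta\,\sigma_f(x^{d_f}).$$

We bound the regret $\bar R$ averaged over these choices.

Let $E_f$ be the event that $f$ is selected at least $n_0$ times. Let $J_f\subseteq E_f$ be the event that at least half of its first $n_0$ patients have $x^{d_f}\ne0$. We claim that

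$$\Pr(J_f)\le1/256. \tag{A.7}$$

**Proof of (A.7).** Let $\Pr_0$ be the law obtained by replacing $\pi_f$ with the constant $1/2$. Let $Z$ record the times and outcomes of the first $n_0$ selections of $f$, or of all its selections if there are fewer. Encode the outcomes as $y=\pm1$. Let $X^d$ be the column of $d$th coordinates of all $N$ patients.

Stop the interaction after the $n_0$th selection of $f$, but retain all $N$ contexts. Given $d_f=d$, the likelihood ratio with respect to $\Pr_0$, averaged over the signs, is

$$\Lambda(Z,X^d)=\mathrm E_\sigma\prod_{(t,y)\in Z}\big(1+2\Delta y\,\sigma(x^d(t))\big).$$

Since $\mathrm E_0\Lambda=1$,

$$\Pr(J_f)\le\frac1D\sum_{d=1}^D\mathrm E_0\,\phi(Z,X^d),\qquad\phi:=\mathbf 1_{J_f}+(1-\Lambda)_+\in[0,2]. \tag{A.8}$$

The algorithm can choose patients by their contexts, but it cannot target many columns at once. Indeed, the columns are independent under $\Pr_0$, so the sum of their mutual informations with $Z$ is at most the entropy of $Z$. Thus

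$$\frac1D\sum_dI(X^d;Z)\le\frac{n_0\log(2eN/n_0)}{D}\le p_0\log(2e/p_0).$$

By Pinsker's inequality, replacing $X^d$ in (A.8) by a column independent of $Z$ changes the right side by at most $\sqrt{2p_0\log(2e/p_0)}$.

With an independent column, Markov's inequality bounds the probability of $J_f$ by $2p$. To bound the other term, generate in advance $n_0$ independent pairs, each consisting of a fair sign and a context value. The $k$th selection of $f$ uses the $k$th pair. Whether that selection occurs depends only on earlier signs and on independent randomness. The likelihood ratios after successive pairs form a martingale, and $\Lambda$ is its value at a stopping time bounded by $n_0$.

Hence $\mathrm E\Lambda=1$. With $\sigma'$ an independent copy of $\sigma$,

$$\mathrm E\Lambda^2\le\mathrm E_{\sigma,\sigma'}\Big(1+\frac{4\Delta^2p}{r}\sum_{v=1}^r\sigma(v)\sigma'(v)\Big)^{n_0}\le\exp\!\Big(\frac{8\Delta^4p^2n_0^2}{r}\Big)\le e^{8p_0^4}.$$

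The last step uses $n_0\le pN$ and $\Delta^4\le K^4r/N^2$. We conclude that

$$\Pr(J_f)\le2p_0+\sqrt{e^{8p_0^4}-1}+\sqrt{2p_0\log(2e/p_0)}.$$

This proves (A.7) for small enough $p_0$.

**The regret.** Let $\bar e$ be the average of $\Pr(E_f)$ over $f\ge2$.

Suppose first that $\bar e\ge1/128$. Selecting $f$ for a patient with $x^{d_f}=0$ costs at least $\Delta/2$. On $E_f\setminus J_f$, this happens at least $n_0/2$ times. By (A.7),

$$\bar R\ge\frac\Delta2\cdot\frac{n_0}{2}\cdot\frac{K-1}{256}=\Omega(\Delta N).$$

Suppose instead that $\bar e<1/128$. Call an expert *good* for a patient if its accuracy there is $1/2+\Delta$. Each $f\ge2$ is good with probability $p/2$. Two such experts are both good with probability at most $(p^2+p/D)/4$. Since $Kp\le1$ and $K\le N\le D$, Bonferroni's inequality shows that a patient has a good expert with probability at least $(K-1)p/4$.

Let $O_f$ be the number of patients with $x^{d_f}\ne0$, so that $\mathrm EO_f^2\le2(pN)^2$. Expert $f$ is selected while good at most $n_0+O_f\mathbf 1_{E_f}$ times. By the Cauchy–Schwarz and Jensen inequalities, the expected number of patients who receive a good expert is at most

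$$(K-1)pN\Big(\frac1{16}+\sqrt{2\bar e}\Big)\le\frac3{16}(K-1)pN.$$

In expectation, at least $(K-1)pN/16$ patients therefore have a good expert and do not receive one. Each costs at least $\Delta/2$, so again $\bar R=\Omega(\Delta N)$. ■
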